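# What Moment-Based MCMC for Latent Position Models Samples: Reuleaux Polygons and Sharp Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Smith [LS26] speed up MCMC for a latent position model on $n$ nodes by grouping the nodes into blocks of diameter $b$ and expanding the log-likelihood to order $\kappa$ about the block centers. Their total variation bound, $O(n^2b^{\kappa+1})$, says nothing about their fastest algorithm, which has $\kappa=1$. We ask what a draw from that algorithm looks like, and show that its blocks are pushed out onto curves of constant width. If the blocks are not too small and a nondegeneracy condition holds, these curves are Reuleaux triangles or pentagons determined by the model, and half of all nodes collect at their corners. For every $\kappa$ we also find the exact order of the total variation error, $\min(1,nb^\kappa)$, and bound the Wasserstein error by $O(b^\kappa+n^{-1})$. All nondegeneracy conditions are verified for the Gaussian link.

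## 1. Introduction

Latent position models (LPMs) explain a network by placing its nodes in a low-dimensional space, with nearby nodes more likely to be joined [HRH02]. One of the main products of a fit is a picture of the estimated positions. This paper studies the planar model with a fixed link function.

**Definition 1.1.** Fix a density $\pi_\Omega$ on $\Omega\subset\mathbb R^2$ and a link $p(x,y)=f(|x-y|^2)$. Draw $Z_1,\dots,Z_n$ independently from $\pi_\Omega$. Given $Z$, form a graph $G$ by joining each pair $i<j$ independently with probability $p(Z_i,Z_j)$. The posterior $\pi_G$ is the law of $Z$ given $G$.

An exact MCMC sweep evaluates the link on every pair of nodes. Li and Smith [LS26] avoid this by partitioning the nodes into $K\asymp b^{-2}$ blocks. They replace each log-likelihood term by a Taylor polynomial about the current block centers, so that only a table of moments must be maintained. The stationary measure $\hat\pi_G$ of their chain is the resulting approximate posterior, restricted to embeddings whose blocks have diameter at most $b$. Their "fast" algorithm allows any order $\kappa$. Their "faster" algorithm takes $\kappa=1$, and never revisits the edge list.

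We ask: *what picture does the faster algorithm draw?* One might expect a slightly blurred copy of the true positions. Instead, the algorithm forgets how far a node is from the middle of its block and keeps only the direction. It arranges the block along a curve of constant width $b$. To leading order all such curves fit equally well, and a small skewness in the model breaks the tie. The winner is a Reuleaux polygon with three or five corners.

### 1.1. Asymptotics and Comparison to [LS26]

The table summarizes the error bounds. Precise statements are in Section 4.

| | [LS26] | This paper |
|---|---|---|
| Total variation error | $O(n^2b^{\kappa+1})+\epsilon_{\rm post}$ | of exact order $\min(1,nb^\kappa)$ |
| Blocks for vanishing error | $K\gg n^{4/(\kappa+1)}$ suffices | if and only if $K\gg n^{2/\kappa}$ |
| Wasserstein error per node | not analyzed | $O(b^\kappa+n^{-1})$ |

Here $\epsilon_{\rm post}$ is the posterior probability that some block is too wide. It is assumed small in [LS26], and we prove that it is negligible.

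The earlier bound is too large by a factor $nb\gg\sqrt n$. For example, with $b=n^{-1/4}$ it requires $\kappa=8$ to reach error $n^{-1/4}$. In fact $\kappa=5$ is enough, which cuts the number of moments per pair of blocks from $495$ to $126$, while $\kappa=4$ does not converge. The smallest order that converges for some admissible $b$ is $\kappa=3$. These savings concern memory and the second term in the sweep cost $O(|E|+nK)$.

Li and Smith suggest that their algorithms should be accurate in a weaker norm even when the total variation error is large. The Wasserstein bound confirms this for $\kappa\ge2$: the error falls below the posterior scale $n^{-1/2}$ once $b\ll n^{-1/(2\kappa)}$. For $\kappa=1$, a draw is more than $2.5$ times as far from the truth as the grid from which the blocks were built.

### 1.2. Related Work

The closest work is [LS26] and its predecessor [RMF18], which rounds positions to a grid. Both prove upper bounds from worst-case likelihood errors. Neither gives a lower bound or describes the limiting shape of a draw. Polynomial summaries for generalized linear models are analyzed in [HAB17], and lower bounds for subsampling MCMC are proved in [JPS20]. Consistency of maximum likelihood embeddings is studied in [SA17].

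Several of our tools are borrowed. Optimizing over bodies of constant width through the radius of curvature is the approach of [Gha96, Har02] to the Blaschke–Lebesgue theorem. Our count of corners is an argument of Sturm–Hurwitz type. Lemma B.1 is a coordinatewise version of the Langevin coupling bound of [KMP24], and we remove rigid motions with the device of [FP67]. Our lower bound uses integration by parts in the manner of Malliavin calculus.

### 1.3. Guide to Paper

Section 2 fixes notation and Section 3 defines the limiting polygons. Section 4 states the results, and Section 5 lists open questions. Appendix A constructs the partition and gives preliminary estimates. Appendices B and C prove the two main theorems, and Appendix D treats the Gaussian link.

## 2. Notation

The order $\kappa\ge1$ is fixed. Constants $c,C>0$ do not depend on $n$, and $r_n=\sqrt{(\log n)/n}$. An event holds *with high probability* if it fails with probability $O(n^{-\kappa})$. We write $\mu(F)=\int F\,d\mu$, and $e^\perp$ for the rotation of $e\in\mathbb R^2$ by a right angle.

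### 2.1. Graph and Likelihood Notation

Let $A$ be the adjacency matrix. Put $g_1=\log p$, $g_0=\log(1-p)$ and $\eta=g_1-g_0$. For an embedding $\tau\in(\mathbb R^2)^n$, let
$$L(\tau)=\sum_{i<j}g_{A_{ij}}(\tau_i,\tau_j),\qquad \Pi(\tau)=\prod_i\pi_\Omega(\tau_i),$$
so that $\pi_G\propto e^L\Pi$.

Given a partition $a:[n]\to[K]$, write $i\in s$ for $a(i)=s$. Let $y_s$ be the mean of $\tau_i$ over $i\in s$, and let
$$x_i=(\tau_i-y_{a(i)})/b .$$
Define $\tilde L$ by replacing each term of $L$ with its Taylor polynomial of total degree $\kappa$ about $(y_{a(i)},y_{a(j)})$. Let $S\subset\Omega^n$ be the set where all blocks have diameter at most $b$. The target defined in [LS26, Section 6.1.2] is
$$\hat\pi_G\propto \mathbf 1_S\,e^{\tilde L}\,\Pi .$$

Rigid motions $R$, which include reflections, act on all nodes at once. A function is *invariant* if they leave it unchanged. Both $L$ and $\tilde L$ are invariant. For $k=1,2$, define
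$$d_k(\tau,\tau')=\min_R\Big(\frac1n\sum_i|R\tau_i-\tau_i'|^k\Big)^{1/k}.$$
To *align* $\tau$ is to apply a minimizer in $d_2(\tau,Z)$. Let $W$ be the $1$-Wasserstein distance with cost $d_1$. A function $F$ of the embedding is *$\lambda$-Lipschitz* if $|F(\tau)-F(\tau')|\le\lambda\sum_i|\tau_i-\tau_i'|$.

### 2.2. Population Quantities

For $x,z\in\mathbb R^2$, define
$$H(x,z)=\int\big[g_0(x,z')+p(z,z')\eta(x,z')\big]\pi_\Omega(dz'),\qquad T_k(z)=\nabla_x^kH(x,z)\big|_{x=z}.$$
With all integrands evaluated at $(z,z')$, define
$$I_z=\int\nabla_1\eta\,(\nabla_1p)^{\top}\pi_\Omega(dz'),\qquad 
\Gamma_z(u)=I_z^{-1}\int\nabla_1\eta\;\nabla_1^2p[u,u]\,\pi_\Omega(dz').$$
The matrix $I_z$ is the Fisher information for one node, and is positive definite under Assumption 4.1 below. The map $\Gamma_z:\mathbb R^2\to\mathbb R^2$ is quadratic. For $z\in\Omega$, let $\gamma_z=\nabla\log\pi_\Omega(z)$.

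### 2.3. Bodies of Constant Width

Let $\mathcal B$ be the class of planar convex bodies of constant width $1$. We use the following standard facts [CG83, Har02].

1. Every set of diameter at most $1$ lies in some $B\in\mathcal B$.
2. The support function is $h_B(w)=|w|/2+o_B(w)$, with $o_B$ odd. The boundary point with outer normal $w\neq0$ is $\nabla h_B(w)$, and $\nabla h_B(w)-\nabla h_B(-w)=w/|w|$.
3. As a function of the angle, the radius of curvature is $\rho_B=h_B+h_B''$. It determines $B$ up to translation. The functions that arise are exactly those with $0\le\rho\le1$ and $\rho(\theta)+\rho(\theta+\pi)=1$ that are orthogonal to $\cos$ and $\sin$. In particular, $|\nabla^2h_B(w)|\le1/|w|$ almost everywhere.

A *Reuleaux polygon* with $M$ corners has $\rho=1$ on $M$ intervals, the normals of its circular arcs. It has $\rho=0$ on the $M$ intervals between them, the normals at its corners. We read $\nabla h_B(0)$ as any point of $B$.

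## 3. Main Calculations

### 3.1. The First-Order Likelihood

Let $\kappa=1$ and $\ell=b/6$. Define
$$w_i=\frac1{n\ell}\sum_jA_{ij}\nabla_1\eta(y_{a(i)},y_{a(j)})-\big(\text{the mean of this quantity over the block of }i\big).$$
Since the $x_i$ sum to zero in each block,
$$\tilde L(\tau)=\sum_{i<j}g_{A_{ij}}(y_{a(i)},y_{a(j)})+n\ell b\sum_i\langle w_i,x_i\rangle. \tag{3.1}$$
Given the centers, this is linear in $x$, so only the constraints hold a block together. For a block $s$ of size $m$, Section 2.3 and the identity $\sum_{i\in s}w_i=0$ give
$$\max_{\substack{\operatorname{diam}\{x_i\}\le1\\ \sum x_i=0}}\ \frac1m\sum_{i\in s}\langle w_i,x_i\rangle=\max_{B\in\mathcal B}\Psi(B),\qquad \Psi(B):=\frac1m\sum_{i\in s}h_B(w_i). \tag{3.2}$$

### 3.2. Breaking the Tie

When the block comes from a square cell, the $w_i$ are almost symmetric about $0$, and so $\Psi$ is almost constant on $\mathcal B$. Appendix C shows that the next term in $\Psi$ is $\ell$ times the following functional.

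Fix $z\in\Omega$ and a unit vector $e$. Let $Q=[-1,1]^2$ in the basis $e,e^\perp$, and put
$$Y(u)=\tfrac12\Gamma_z(u)-\tfrac16\big(\Gamma_z(e)+\Gamma_z(e^\perp)\big)-\tfrac13\gamma_z .$$
For $B\in\mathcal B$ and $\varphi(u)=o_B(I_zu)$, define
$$\Lambda_{z,e}(B)=\frac14\int_Q\big[\varphi(u)\langle\gamma_z,u\rangle+\langle\nabla\varphi(u),Y(u)\rangle\big]du. \tag{3.3}$$
Finally, let
$$\beta(z,e)=\min\big\{|\langle\Gamma_z(e),e^\perp\rangle|,\ |\langle\Gamma_z(e^\perp),e\rangle|\big\}.$$

**Proposition 3.1.** If $\beta(z,e)>0$, then $\Lambda_{z,e}$ has a unique maximizer $B^*(z,e)$ in $\mathcal B$, up to translation. It is a Reuleaux polygon with three or five corners.

The proof is in Appendix C.1.

## 4. Theoretical Guarantees

### 4.1. Assumptions About the Model and the Partition

**Assumption 4.1.** The set $\Omega$ is compact and convex with nonempty interior. On $\Omega$, the density $\pi_\Omega$ is the restriction of a smooth positive function. The function $f:[0,\infty)\to(0,1)$ is smooth, and $f'<0$.

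**Assumption 4.2.** The sequence $b=b(n)$ satisfies $r_n\ll b\ll1$. A point estimate $\hat Z=\hat Z(G)$ satisfies
$$\min_R\max_i|R\hat Z_i-Z_i|\le Cr_n \tag{4.1}$$
with high probability. Two nodes share a block when their estimates fall in the same cell of a square grid of side $b/3$.

This is the partition rule of [LS26, Appendix A]. Lemma A.2 shows that an estimate satisfying (4.1) always exists.

Move the grid by the minimizing $R$ in (4.1). Let $z_s$ be the center of the cell of block $s$, and let $e$ be the direction of a side. The true position of node $i$ within its cell is
$$u_i=(Z_i-z_{a(i)})/\ell,\qquad \ell=b/6 .$$

Some conclusions need one of two nondegeneracy conditions.

* **(N1)** For every unit vector $e$, $\beta(z,e)>0$ for almost every $z\in\Omega$.
* **(N2)** $T_{\kappa+1}$ does not vanish identically on $\Omega$.

**Proposition 4.3.** Let $f(t)=\beta_0+\beta_1e^{-t/(2\sigma^2)}$, where $\beta_0,\beta_1>0$ and $\beta_0+\beta_1<1$. Under Assumption 4.1, (N2) holds for every $\kappa$. If $\pi_\Omega$ is log-concave, (N1) holds as well.

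The proof is in Appendix D. This covers the link and the truncated Gaussian prior used in the simulations of [LS26].

### 4.2. The Shape of a Draw

**Theorem 4.4.** Suppose Assumptions 4.1 and 4.2 hold and $\kappa=1$. Draw $\tau\sim\hat\pi_G$ and align it.

(a) There are random bodies $B_s\in\mathcal B$ such that
$$\frac1n\sum_s\sum_{i\in s}\Big|\frac{\tau_i-y_s}{b}-\nabla h_{B_s}(I_{z_s}u_i)\Big|\longrightarrow0\quad\text{in probability.} \tag{4.2}$$

(b) Suppose also that (N1) holds and $b\gg\sqrt{r_n}$. Then, apart from blocks containing $o_P(n)$ nodes in total, $B_s$ can be taken to be a translate of the Reuleaux triangle or pentagon $B^*(z_s,e)$. The point $\nabla h_{B_s}(I_{z_s}u_i)$ is a corner for $(\frac12+o_P(1))n$ nodes.

**Corollary 4.5.** In the setting of part (a), with probability tending to one,
$$d_1(\tau,Z)\ge0.36\,b,\qquad\text{whereas}\qquad\frac1n\sum_i|z_{a(i)}-Z_i|\le0.14\,b.$$

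The proofs are in Appendix C.

**Remark 4.6 (The Role of the Truncation).** The polygons belong to the target $\hat\pi_G$ analyzed in [LS26]. The simulations there restrict proposals by a threshold on the Taylor error, so Theorem 4.4 does not predict the shapes in those figures. The linearity in (3.1), which drives nodes outward, is present under any truncation.

### 4.3. Main Error Bounds

**Theorem 4.7.** Suppose Assumptions 4.1 and 4.2 hold, with any $\kappa\ge1$.

(a) We have
$$\|\pi_G-\hat\pi_G\|_{TV}=O_P(nb^\kappa),\qquad W(\pi_G,\hat\pi_G)=O_P(b^\kappa+n^{-1}).$$

(b) Suppose (N2) holds. For each $\delta\in(0,1)$,
$$\mathbb P\Big[\|\pi_G-\hat\pi_G\|_{TV}<\tfrac\delta8\min(1,nb^\kappa)\Big]\le C\delta+o(1).$$
If $nb^\kappa\to\infty$, then $\|\pi_G-\hat\pi_G\|_{TV}\to1$ in probability.

The proof is in Appendix B. The improvement comes from measuring how much $\tilde L-L$ fluctuates under the posterior, since its mean cancels on normalization.

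## 5. Conclusions

The first-order sampler creates tight clusters that are absent from the data. From order two onward, the sampler can be accurate node by node. From order three onward, it can be accurate in total variation.

Several questions remain. We have treated a fixed link, and stationary laws rather than mixing times. We have not determined whether pentagons actually occur for the Gaussian link. Finally, when $r_n\ll b\ll n^{-1/4}$, sampling noise should replace (3.3) as the tie-breaker. We expect random Reuleaux polygons there, but have proved only constant width.

## References

[BL76] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[CG83] G. D. Chakerian and H. Groemer. Convex bodies of constant width. In *Convexity and Its Applications*, Birkhäuser, 1983.

[FP67] L. D. Faddeev and V. N. Popov. Feynman diagrams for the Yang–Mills field. *Phys. Lett. B* 25, 1967.

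[Gha96] M. Ghandehari. An optimal control formulation of the Blaschke–Lebesgue theorem. *J. Math. Anal. Appl.* 200, 1996.

[HAB17] J. Huggins, R. Adams and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.

[Har02] E. M. Harrell. A direct proof of a theorem of Blaschke and Lebesgue. *J. Geom. Anal.* 12, 2002.

[HRH02] P. Hoff, A. Raftery and M. Handcock. Latent space approaches to social network analysis. *JASA* 97, 2002.

[JPS20] J. Johndrow, N. Pillai and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514.

[KMP24] K. Khudiakova, J. Maas and F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.

[LS26] Z. Li and A. Smith. Accurate and efficient MCMC for latent position models. arXiv:2605.30134.

[RMF18] R. Rastelli, F. Maire and N. Friel. Computationally efficient inference for latent position network models. arXiv:1804.02274.

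[SA17] C. Shalizi and D. Asta. Consistency of maximum likelihood for continuous-space network models I. arXiv:1711.02123.

[Tan79] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.

[TBS+16] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Preliminary Results and Node Partition Construction

Fix a disc $\mathbb D$ containing all points within $10(1+\operatorname{diam}\Omega)$ of $\Omega$. Let $X$ be the $n\times2$ matrix with rows $X_i=Z_i-\bar Z$. Put $N_{ij}=A_{ij}-p(Z_i,Z_j)$ for $i\ne j$, and $N_{ii}=0$.

The difference $H(z,z)-H(x,z)$ is an averaged Bernoulli Kullback–Leibler divergence. Since $f'<0$, it is comparable on $\mathbb D^2$ to $\int(|x-z'|^2-|z-z'|^2)^2\pi_\Omega(dz')$. This integral lies between $4\operatorname{Var}\langle x-z,Z_1\rangle$ and $C|x-z|^2$. Hence
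$$c|x-z|^2\le H(z,z)-H(x,z)\le C|x-z|^2,\qquad x,z\in\mathbb D. \tag{A.1}$$
Also, if $U,V$ are $n\times2$ matrices and $V^\top U$ is symmetric, then
$$\|VU^\top+UV^\top\|_F^2=2\|VU^\top\|_F^2+2\|V^\top U\|_F^2\ge2\lambda_{\min}(V^\top V)\|U\|_F^2. \tag{A.2}$$

### A.1. Typical Samples

**Lemma A.1.** The following hold with high probability.

1. Every rectangle $\mathcal A$ of diameter at most $b$, in any orientation, contains $n\pi_\Omega(\mathcal A)+O(nbr_n)$ of the $Z_i$.
2. For all $i$, all $x\in\mathbb D$ and $0\le k\le\kappa+1$,
$$\Big|\frac1n\sum_{j\ne i}\nabla_1^kg_{A_{ij}}(x,Z_j)-\nabla_1^kH(x,Z_i)\Big|\le Cr_n.$$
3. $\|N\|_{op}\le C\sqrt n$ and $\|\nabla^2L(Z)-\mathbb E[\nabla^2L(Z)\mid Z]\|_{op}\le Cnr_n$.
4. For all $\tau\in\Omega^n$, $\;L(\tau)-L(Z)\le-cn^2d_2(\tau,Z)^2+Cn\log n$.

*Proof.* For (1), apply Bernstein's inequality to polynomially many rectangles that bracket all the others up to area $1/n$. By tiling, (1) implies that the empirical law of the $Z_i$ tends to $\pi_\Omega$. In particular $\lambda_{\min}(X^\top X)\ge cn$.

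For (2), the summands are bounded and i.i.d. given $Z_i$. Use Hoeffding's inequality on a $1/n$-net of $\mathbb D$.

For (3), a matrix with independent, bounded, centered entries has norm $O(\sqrt n)$ except with exponentially small probability [Ver18, Theorem 4.4.5]. Apply this to the triangular parts of $N$, and to those of each coordinate of the centered off-diagonal Hessian blocks. Hoeffding's inequality handles the diagonal blocks.

For (4), let $D(\tau)=\sum_{i<j}(p(\tau_i,\tau_j)-p(Z_i,Z_j))^2$. The Hellinger affinity satisfies $\mathbb E[e^{(L(\tau)-L(Z))/2}\mid Z]\le e^{-cD(\tau)}$. Apply Markov's inequality on a coordinatewise $1/n$-net of $\Omega^n$, which has $e^{O(n\log n)}$ points. Rounding changes $L$ and $D$ by $O(n)$, so $L(\tau)-L(Z)\le-cD(\tau)+Cn\log n$ for all $\tau$.

Let $T$ be the centered, aligned version of $\tau$, so that $X^\top T$ is symmetric and positive semidefinite. Double centering the matrix of squared distances gives $D(\tau)\ge c\|TT^\top-XX^\top\|_F^2$. Take $U=T-X$ and $V=T+X$ in (A.2). As $V^\top V\succeq X^\top X$, we get $D(\tau)\ge cn^2d_2(\tau,Z)^2$. (This step is a form of [TBS+16, Lemma 5.4].) ∎

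### A.2. The Partition

**Lemma A.2.** Let $\check Z$ maximize $L$ on $\Omega^n$. Let $\hat Z_i$ maximize $\frac1n\sum_{j\ne i}g_{A_{ij}}(x,\check Z_j)$ over $|x-\check Z_i|\le1+2\operatorname{diam}\Omega$. Then (4.1) holds with high probability.

*Proof.* Lemma A.1(4) gives $d_2(\check Z,Z)\le Cr_n$. Align $\check Z$, moving $\hat Z$ with it. Then $Z_i$ is feasible, and all feasible points lie in $\mathbb D$. By Lemma A.1(2), the gradient of the objective is within $Cr_n$ of $\nabla_1H(x,Z_i)$. Comparing the objective at $\hat Z_i$ and $Z_i$ using (A.1) gives $0\le-c|\hat Z_i-Z_i|^2+Cr_n|\hat Z_i-Z_i|$. ∎

Call $(Z,G)$ *typical* if (4.1) and the conclusions of Lemma A.1 hold. All $o(1)$ terms below are uniform over typical samples. For such samples and large $n$, every block has at most $Cnb^2$ nodes and true diameter at most $\sqrt2b/3+Cr_n\le b/2$. Since $S$ is a function of $G$,
$$\mathbb E\,\pi_G(S^c)=\mathbb P[Z\notin S]=O(n^{-\kappa}). \tag{A.3}$$

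Suppose the cell of block $s$ lies in $\Omega$. The block differs from $\{i:Z_i\in\text{cell}\}$ only inside four strips of width $Cr_n$. By Lemma A.1(1) it has $m\asymp nb^2$ nodes, and for every axis-parallel rectangle $\mathcal A\subset Q$,
$$\frac{\#\{i\in s:u_i\in\mathcal A\}}m=\frac14\int_{\mathcal A}\big(1+\ell\langle\gamma_{z_s},u\rangle\big)du+O(r_n/b+b^2). \tag{A.4}$$

We also need a noise bound that allows data-dependent arguments. For a fixed smooth function $k$, all $t_j\in\mathbb D$ and all $|c_j|\le1$,
$$\sum_i\sup_{x\in\mathbb D}\Big|\sum_jN_{ij}c_jk(x,t_j)\Big|^2\le C\sum_{|\alpha|\le2}\int_{\mathbb D}\|N\|_{op}^2\sum_j|\partial_x^\alpha k(x,t_j)|^2dx\le Cn^2. \tag{A.5}$$
The first step uses the Sobolev embedding $H^2(\mathbb D)\subset C(\mathbb D)$.

### A.3. Taylor Error and Localization

Let $\mathcal E=\tilde L-L$. Let $\mathcal S\supset S$ consist of all embeddings with total diameter at most $\operatorname{diam}\Omega$ and block diameters at most $b$. This set is convex and is preserved by rigid motions.

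**Lemma A.3.** On $\mathcal S$, each pair contributes $O(b^{\kappa+1})$ to $\mathcal E$. Moreover, $|\nabla_i\mathcal E|\le Cnb^\kappa$ for every $i$, and $\|\nabla^2\mathcal E\|_{op}\le Cnb^{\kappa-1}$.

*Proof.* For $k\le2$, the $k$th derivatives of a Taylor remainder, in both its base point and its increment, are $O(b^{\kappa+1-k})$. Take a direction $v$ with block means $\bar v_s$. The $k$th derivative along $v$ of the term for $i,j$ is at most $Cb^{\kappa+1-k}(|v_i|+|v_j|+|\bar v_{a(i)}|+|\bar v_{a(j)}|)^k$. By Jensen's inequality, for $k=1,2$ the sum over pairs is at most $Cnb^{\kappa+1-k}\sum_i|v_i|^k$. ∎

Let $\mathcal N_\epsilon$ be the set of embeddings that satisfy $\max_i|\tau_i-Z_i|\le\epsilon$ after alignment.

**Lemma A.4.** Fix $\epsilon>0$. For typical samples and large $n$, both $\hat\pi_G$ and $\pi_G(\cdot\mid S)$ give $\mathcal N_\epsilon$ mass at least $1-e^{-c_\epsilon n}$.

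*Proof.* The same argument covers both measures. Fix $\delta>0$ small compared with $\epsilon^2$. The set $\{\tau\in\Omega^n:\max_i|\tau_i-Z_i|\le1/n\}$ lies in $S$ and has prior mass at least $e^{-Cn\log n}$. On it, $L\ge L(Z)-Cn$. Since $|\mathcal E|=o(n^2)$ on $S$, Lemma A.1(4) shows that $d_2(\tau,Z)\le\delta$ except with probability $e^{-c\delta^2n^2}$.

Fix a block $s$ of size $m$, and condition on the other nodes. Suppose some $R_s$, chosen as a function of those nodes, satisfies $\sum_{j\notin s}|R_s\tau_j-Z_j|^2\le\delta^2n$. By Lemmas A.1(2) and A.3, the conditional log-density of the block with respect to its prior is, on its support and up to a constant,
$$n\sum_{i\in s}H(R_s\tau_i,Z_i)+O(\delta mn).$$

At least $c\delta n$ nodes outside $s$ have true positions within $\sqrt\delta$ of those of $s$. One of them, $j$, therefore has $|R_s\tau_j-Z_j|^2\le C\delta$. Placing the whole block in $\Omega$ within $b/2$ of $\tau_j$ is allowed, has prior mass at least $(cb^2)^m$, and makes $|R_s\tau_i-Z_i|^2\le C\delta$ for all $i\in s$.

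On the other hand, if one node of $s$ has $|R_s\tau_i-Z_i|>\epsilon/2$, then all of them have error above $\epsilon/4$. By (A.1), the conditional probability of this is at most
$$(cb^2)^{-m}e^{-mn(c\epsilon^2-C\delta)}\le e^{-c_\epsilon n}.$$
Take a union bound over blocks.

Finally, let $R$ align $\tau$, with $d_2(\tau,Z)\le\delta$. Then every $R_s$ exists, and $\sum_{j\notin s}|R^{-1}Z_j-R_s^{-1}Z_j|^2\le4\delta^2n$. These $Z_j$ have covariance bounded below, so the affine map $R^{-1}-R_s^{-1}$ is $O(\delta)$ on $\Omega$. Thus $|R\tau_i-Z_i|\le\epsilon/2+C\delta\le\epsilon$. ∎

## Appendix B. Proofs of Error Guarantees

### B.1. A Concentration Inequality for the Posterior

**Lemma B.1.** Let $\mathcal D$ be a product of $n$ closed discs. Let $V$ be smooth, with $\nabla^2V\succeq cn$ and $|\nabla_i\nabla_jV|\le C$ for $i\ne j$ on $\mathcal D$. Let $F$ be $\lambda$-Lipschitz. The probability measures $\mu\propto e^{-V}$ and $\mu_F\propto e^{F-V}$ on $\mathcal D$ have a coupling with $\max_i|\tau_i-\tau_i'|\le C\lambda/n$. Consequently,
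$$\log\mu(e^F)\le\mu_F(F)\le\mu(F)+C\lambda^2 .$$

*Proof.* By mollification we may take $F$ smooth. Run the two Langevin diffusions with normal reflection in $\mathcal D$ [Tan79], from the same point and with the same Brownian motion. Let $\Delta$ be their difference, and let $\bar V$ be the average of $\nabla^2V$ along the segment joining them. Each disc is convex, so reflection does not increase any $|\Delta_i|$. Hence
$$\tfrac12\,d|\Delta_i|^2\le\big(-\langle\Delta_i,(\bar V\Delta)_i\rangle+\lambda|\Delta_i|\big)dt .$$
Summing gives $\frac12d|\Delta|^2\le(-cn|\Delta|^2+\lambda\sqrt n|\Delta|)dt$. So at all times $|\Delta|\le C\lambda/\sqrt n$, and $\sum_j|\Delta_j|\le C\lambda$.

Substituting this back gives $\frac12d|\Delta_i|^2\le(-cn|\Delta_i|^2+C\lambda|\Delta_i|)dt$, whence $|\Delta_i|\le C\lambda/n$. A weak limit point as $t\to\infty$ is the required coupling. In the last claim, the first inequality is nonnegativity of relative entropy and the second follows from the coupling. ∎

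Let $\pi^\circ=\pi_G(\cdot\mid S\cap\mathcal N_{\epsilon'})$, where $\epsilon'$ is a small constant chosen below.

**Proposition B.2.** For any deterministic $\lambda=\lambda(n)\in[1,n]$,
$$\sup_F\ \log\pi^\circ\big(e^{F-\pi^\circ(F)}\big)=O_P(\lambda^2),$$
where the supremum is over all invariant $\lambda$-Lipschitz functions.

*Proof.* **Step 1: convexity.** Take a typical sample, and put
$$\mathcal D=\{\tau:\max_i|\tau_i-Z_i|\le\epsilon\},\qquad \Theta(\tau)=\Big(\sum_i(\tau_i-Z_i),\ \sum_i\langle X_i^\perp,\tau_i\rangle\Big),\qquad V=-L+\tfrac12|\Theta|^2.$$
The Fisher information identity gives
$$-\mathbb E[\nabla^2L(Z)\mid Z][v,v]\ge c\sum_{i<j}\langle X_i-X_j,v_i-v_j\rangle^2.$$
Write $v=v'+v''$, where $v'$ is the orthogonal projection onto vectors of the form $(t+\alpha X_i^\perp)_i$. The right side depends only on $v''$. As an $n\times 2$ matrix, $v''$ is centered and $X^\top v''$ is symmetric. Double centering and (A.2) bound the right side below by $cn|v''|^2$.

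The penalty $|\Theta|^2/2$ adds at least $cn|v'|^2$. Also $\|\nabla^2L(\tau)-\nabla^2L(Z)\|_{op}\le C\epsilon n$ on $\mathcal D$. By Lemma A.1(3), $V$ satisfies the hypotheses of Lemma B.1 for a small fixed $\epsilon$.

**Step 2: averaging over rigid motions.** Let $dR$ be Haar measure, which for this group is also invariant under inversion. For $P\ge0$ let $\bar P(\tau)=\int P(R\tau)\,dR$, and define
$$\omega(\tau)=\int\mathbf 1_{\mathcal D}(R\tau)\,e^{-|\Theta(R\tau)|^2/2}\,dR.$$
For invariant $F$, Fubini's theorem gives
$$\int_{\mathcal D}e^{F-V}\bar P=\int e^{F+L}P\,\omega. \tag{B.1}$$

We claim that $\omega\le Cn^{-3}$ everywhere and that $\omega\ge cn^{-3}$ on $\mathcal N_{\epsilon'}$. The function $\omega$ is invariant and vanishes on orbits that miss $\mathcal D$, so we may assume $\tau\in\mathcal D$. Write $R\tau_i=O(\tau_i-\bar\tau)+t$. If $R\tau\in\mathcal D$, then $O$ is a rotation by an angle $|\theta|\le C\epsilon$, and
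$$\Theta(R\tau)=\Big(n(t-\bar Z),\ \cos\theta\sum_i\langle X_i^\perp,\tau_i\rangle+\sin\theta\sum_i\langle X_i,\tau_i\rangle\Big).$$
The last coordinate has $\theta$-derivative between $cn$ and $Cn$, which gives the upper bound. If $\max_i|\tau_i-Z_i|\le\epsilon'$, then $\Theta(R\tau)=0$ at $t=\bar Z$ and some $|\theta|\le C\epsilon'$. For $\epsilon'$ small, the $1/n$-neighborhood of this point keeps $R\tau$ in $\mathcal D$. This gives the lower bound.

**Step 3: restoring the prior.** Let $\pi_+(x)=\sup_{|x'-x|\le C\lambda/n}\pi_\Omega(x')$, with the constant of Lemma B.1, and let $\Pi_+(\tau)=\prod_i\pi_+(\tau_i)$. The coupling gives $\mu_F(\bar\Pi)\le\mu(\bar\Pi_+)$. Using Lemma B.1 and then (B.1) twice,
$$\int_{\mathcal N_{\epsilon'}}e^{F+L}\Pi\le Cn^3\int_{\mathcal D}e^{F-V}\bar\Pi\le Cn^3e^{\mu(F)+C\lambda^2}\int_{\mathcal D}e^{-V}\bar\Pi_+\le Ce^{\mu(F)+C\lambda^2}\int e^L\Pi_+ .$$

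Let $\Xi=\int e^L\Pi_+\big/\int e^L\Pi$. The denominator is the probability of $G$, and $e^{L(\tau)}$ sums to $1$ over all graphs. Since $\Omega$ is convex and $\pi_\Omega$ is Lipschitz on it,
$$\mathbb E\,\Xi=\Big(\int\pi_+\Big)^n\le(1+C\lambda/n)^n\le e^{C\lambda}.$$
By (A.3) and Lemma A.4, $\pi_G(S\cap\mathcal N_{\epsilon'})\to1$ in probability. Hence $\log\pi^\circ(e^{F-\mu(F)})\le O_P(\lambda^2)$, uniformly in $F$. Applying this to $-F$ with Jensen's inequality gives $\mu(F)-\pi^\circ(F)\le O_P(\lambda^2)$. Add the two bounds. ∎

### B.2. Proof of Theorem 4.7(a)

Let $\hat\pi^\circ\propto e^{\mathcal E}\pi^\circ$. By (A.3) and Lemma A.4, replacing $(\pi_G,\hat\pi_G)$ with $(\pi^\circ,\hat\pi^\circ)$ changes either distance by $O_P(n^{-\kappa})$, which is negligible.

By Lemma A.3, $\mathcal E$ is $\lambda_0$-Lipschitz on $\mathcal S$, where $\lambda_0=Cnb^\kappa$. The formula $\inf_{\tau'\in\mathcal S}[\mathcal E(\tau')+\lambda_0\sum_i|\tau_i-\tau_i'|]$ extends it to an invariant $\lambda_0$-Lipschitz function. Let $F$ be this extension, centered under $\pi^\circ$. Then $\pi^\circ(e^F)\ge1$.

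For total variation we may assume $\lambda_0\le1$. Proposition B.2, applied to $\pm F/\lambda_0$, gives
$$\|\hat\pi^\circ-\pi^\circ\|_{TV}\le\pi^\circ\big((e^F-1)_+\big)\le\lambda_0\,\pi^\circ\big(e^{|F|/\lambda_0}\big)=O_P(\lambda_0).$$

For $W$, let $\psi$ be $1$-Lipschitz with respect to $d_1$ and centered under $\pi^\circ$. Put $\lambda=1+\lambda_0$. Then $F+\lambda n\psi$ is invariant and $2\lambda$-Lipschitz. Uniformly in $\psi$,
$$\lambda n\,\hat\pi^\circ(\psi)\le\log\hat\pi^\circ(e^{\lambda n\psi})\le\log\pi^\circ(e^{F+\lambda n\psi})\le O_P(\lambda^2).$$
Kantorovich duality gives $W=O_P(\lambda/n)$. ∎

### B.3. Proof of Theorem 4.7(b)

Choose a closed disc $\Omega_0$ in the interior of $\Omega$ on which $T_{\kappa+1}$ never vanishes.

**Step 1: the error has a large gradient.** We show that typical samples satisfy
$$\sum_{i:Z_i\in\Omega_0}|\nabla_i\mathcal E(Z)|^2\ge cn\,(nb^\kappa)^2. \tag{B.2}$$
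Evaluate $x_i$ and $y_s$ at $\tau=Z$. For $i\in s$, Taylor's theorem gives
$$\frac{\nabla_i\mathcal E(Z)}{nb^\kappa}=t_s-\frac1{n\,\kappa!}\sum_{j\ne i}\nabla^\kappa\nabla_1g_{A_{ij}}(Z_i,Z_j)\big[(x_i,x_j)^{\otimes\kappa}\big]+O(b).$$
Here $t_s$ comes from differentiating $y_s$, and is common to the block.

In the sum, write $g_{A_{ij}}=g_0+A_{ij}\eta$ and replace $A_{ij}$ by $p(Z_i,Z_j)$. Then replace the argument $Z_i$ by $y_s$. By (A.5), applied to each monomial, these changes have mean square $o(1)$ over $i$. What remains is $P_s(x_i)$ for a vector polynomial $P_s$ of degree at most $\kappa$. By Lemma A.1(2), its top-degree part is $-T_{\kappa+1}(y_s)[x^{\otimes\kappa},\cdot\,]/\kappa!+o(1)$.

For blocks inside $\Omega_0$, (A.4) shows that the $x_i$ are asymptotically uniform on a square of side $1/3$. The Gram matrix of the monomials of degree at most $\kappa$ is therefore bounded below, and so is the block mean of $|P_s(x_i)|^2$. These blocks contain at least $cn$ nodes, which proves (B.2).

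**Step 2: anticoncentration.** Let $\zeta$ be a smooth cutoff, equal to $1$ on $\Omega_0$ and supported in the interior of $\Omega$. Let $\xi$ be a smooth cutoff, equal to $1$ when all block diameters are at most $b/2$ and to $0$ when one exceeds $0.9b$. The largest block diameter is Lipschitz in the Euclidean norm with constant $2$, so we can arrange $|\nabla\xi|\le C/b$. Define
$$v_i(\tau)=\zeta(\tau_i)\,\xi(\tau)\,\frac{\nabla_i\mathcal E(\tau)}{nb^\kappa},\qquad J=\operatorname{div}v+\langle v,\nabla\log\pi_G\rangle .$$
Lemma A.3 gives $|v|^2\le Cn$ and $\|\nabla v\|_F^2\le Cn/b^2\le Cn^2$. Also $\|\nabla^2\log\pi_G\|_{op}\le Cn$. Each $v_i$ vanishes when $\tau_i$ is near $\partial\Omega$, so two integrations by parts give
$$\pi_G(J^2)=\pi_G\Big(-\nabla^2\log\pi_G[v,v]+\operatorname{tr}\big((\nabla v)^2\big)\Big)\le Cn^2 .$$

Write $D=d\hat\pi_G/d\pi_G=\mathbf 1_Se^{\mathcal E-c_G}$. For $M>0$, choose a smooth nondecreasing $\psi$ with $|\psi|\le2M$ and $\psi'=1$ on $[-M,M]$. One more integration by parts gives
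$$\pi_G\big(\psi'(\mathcal E-c_G)\langle v,\nabla\mathcal E\rangle\big)=-\pi_G\big(\psi(\mathcal E-c_G)J\big)\le CMn.$$
Now $\langle v,\nabla\mathcal E\rangle$ is nonnegative and depends only on $(G,\tau)$. For $\tau\sim\pi_G$, this pair has the law of $(G,Z)$. By (B.2), $\langle v,\nabla\mathcal E\rangle\ge cn^2b^\kappa$ with probability $1-o(1)$. Therefore, uniformly in $M$,
$$\mathbb E\,\pi_G(|\log D|\le M)\le\frac{CM}{nb^\kappa}+o(1). \tag{B.3}$$

**Step 3: total variation.** We have
$$\|\pi_G-\hat\pi_G\|_{TV}\ge\tfrac12(1-e^{-M})\,\pi_G(|\log D|>M).$$
Taking $M=\delta\min(1,nb^\kappa)$ and applying Markov's inequality to (B.3) proves the first claim. We also have
$$1-\|\pi_G-\hat\pi_G\|_{TV}=\pi_G(\min(1,D))\le\pi_G(|\log D|\le M)+2e^{-M}.$$
Taking $M=\sqrt{nb^\kappa}$ proves the second. ∎

## Appendix C. Proofs of the Limit Shape

### C.1. Proof of Proposition 3.1

Let $\nu$ be the outer normal of $Q$. A function $F$ that is homogeneous of degree two satisfies $\int_QF=\frac14\int_{\partial Q}F$, because $\operatorname{div}(uF)=4F$. Integrating (3.3) by parts therefore gives
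$$\Lambda_{z,e}(B)=\frac14\int_{\partial Q}\varphi\,q,\qquad q=\langle Y,\nu\rangle+\tfrac14\big(\langle\gamma_z,u\rangle-\operatorname{div}Y\big).$$
The function $q$ is odd. On each side of $Q$ it is a quadratic polynomial whose leading coefficient has absolute value at least $\beta(z,e)/2$. So $q$ has finitely many zeros and at most $12$ sign changes: two on each side and one at each corner. Direct substitution also shows that (3.3) vanishes when $\varphi$ is linear.

Parametrize $\partial Q$ by the angle $\theta$ of $I_zu$. We obtain
$$\Lambda_{z,e}(B)=\int_0^{2\pi}o_B\,k\,d\theta.$$
Here $k$ is bounded, nonzero almost everywhere and orthogonal to $\cos$ and $\sin$. It satisfies $k(\theta+\pi)=-k(\theta)$ and has at most $12$ sign changes.

By Fourier series, $\phi+\phi''=k$ has periodic solutions in $H^2$. They differ by combinations of $\cos$ and $\sin$, and satisfy $\phi(\theta+\pi)=-\phi(\theta)$. Choose one minimizing $\int|\phi|$. Its zero set is null, since $k=\phi+\phi''$ vanishes almost everywhere on that set. Minimality then gives
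$$\int\operatorname{sgn}(\phi)\cos\theta\,d\theta=\int\operatorname{sgn}(\phi)\sin\theta\,d\theta=0. \tag{C.1}$$
Hence $\mathbf 1\{\phi>0\}$ is the radius of curvature of a body $B^*\in\mathcal B$. For any $B\in\mathcal B$,
$$\Lambda_{z,e}(B)=\int(\rho_B-\tfrac12)\phi\le\tfrac12\int|\phi|,$$
with equality exactly when $\rho_B=\mathbf 1\{\phi>0\}$ almost everywhere. This proves existence and uniqueness.

It remains to count corners. Each component of $\{\phi\ne0\}$ has length $l\le\pi$ by antisymmetry, and (C.1) rules out $l=\pi$. On a component $(\alpha,\alpha+l)$, put $\chi(\theta)=\sin(\pi(\theta-\alpha)/l)$. Then
$$\int_\alpha^{\alpha+l}k\chi=\Big(1-\frac{\pi^2}{l^2}\Big)\int_\alpha^{\alpha+l}\phi\chi .$$
Thus $k$ takes the sign opposite to $\phi$ on part of each component. It follows that $\phi$ has $2M\le12$ sign changes. Antisymmetry makes $M$ odd, and (C.1) excludes $M=1$. So $M\in\{3,5\}$. ∎

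### C.2. Proof of Theorem 4.4

Fix a typical sample. By Lemma A.4, we may assume that $\max_i|\tau_i-Z_i|=o(1)$ after alignment.

**Step 1: regular blocks.** Fix $\delta>0$. Call a block $s$ of size $m$ *regular* if the disc of radius $\delta$ about $z_s$ lies in $\Omega$ and
$$\frac1m\sum_{i\in s}\Big|\sum_jN_{ij}\nabla_1\eta(y_s,y_{a(j)})\Big|^2\le\frac n\delta .$$
By Lemma A.1(1) and (A.5), the other blocks contain at most $C\delta n$ nodes.

For part (b), also require $\beta(z_s,e)\ge\delta$. By (N1), continuity of $\beta$ and compactness of the circle, the area of $\{z\in\Omega:\beta(z,e)\le2\delta\}$ tends to $0$ with $\delta$, uniformly in $e$. So does the limiting fraction of nodes excluded.

The summands in (4.2) can be kept bounded. It therefore suffices to show that their block mean tends to $0$ along any sequence of regular blocks, and then let $\delta\to0$. Passing to a subsequence, assume that $z_s\to z$ and that the grid direction converges.

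**Step 2: each regular block nearly attains (3.2).** Let $R$ be the aligning motion. The $Z_i$ are $o(1)$-dense in $\Omega$, so $R^{-1}\Omega$ lies in an $o(1)$-neighborhood of $\Omega$. By convexity, the unaligned center of a regular block is at distance at least $\delta-o(1)>b$ from $\partial\Omega$.

Condition $\hat\pi_G$ on all the unaligned centers, and consider a block whose center is more than $b$ from $\partial\Omega$. By (3.1), $(x_i)_{i\in s}$ has density proportional to $\exp(n\ell b\sum\langle w_i,x_i\rangle+O(m))$ on the convex set in (3.2).

Contract this set by $\frac12$ toward a maximizer. This halves the deficit of the linear exponent from its maximum, and has Jacobian at least $4^{-m}$. So the deficit exceeds $t$ with probability at most $e^{Cm-t/2}$. Regular blocks have $m\asymp nb^2\gg\log n$. By a union bound, with probability tending to one they all satisfy
$$\frac1m\sum_{i\in s}\langle w_i,x_i\rangle\ge\max_{\mathcal B}\Psi-\frac C{nb^2}. \tag{C.2}$$
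This inequality is invariant, so from now on $\tau$ is aligned.

**Step 3: expansion of the $w_i$.** Let $\Phi(x)=\frac1n\sum_jp(x,Z_j)\nabla_1\eta(y_s,y_{a(j)})$. Terms with $j\in s$ vanish, as $\nabla_1\eta(y,y)=0$. By regularity, $w_i$ equals the block-centered version of $\Phi(Z_i)/\ell$, up to an error with block mean absolute value $O(r_n/b)$.

The third derivatives of $\Phi$ are bounded. Since $y_s\to z$ and $\max_j|y_{a(j)}-Z_j|\to0$,
$$I_n:=\nabla\Phi(z_s)\to I_z,\qquad I_n^{-1}\nabla^2\Phi(z_s)[u,u]\to\Gamma_z(u).$$
By (A.4), the block mean of $u_i$ is $\ell\gamma_{z_s}/3+O(r_n/b+b^2)$, and that of $u_iu_i^\top$ tends to one third of the identity. Expanding $\Phi(z_s+\ell u_i)$ and centering gives
$$w_i=I_n\big(u_i+\ell Y(u_i)\big)+\varepsilon_i,\qquad\frac1m\sum_{i\in s}|\varepsilon_i|=O(r_n/b)+o(b). \tag{C.3}$$

**Step 4: constant width.** Choose $B_s\in\mathcal B$ containing the points $x_i$, $i\in s$. It also contains their mean $0$. The point $\nabla h_{B_s}(w)-w/|w|$ lies in $B_s$, so it is within distance $1$ of each $x_i$. Expanding this squared distance gives
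$$|w|\,|x_i-\nabla h_{B_s}(w)|^2\le2\big(h_{B_s}(w)-\langle w,x_i\rangle\big).$$
With (C.2), this shows that $\frac1m\sum|w_i|\,|x_i-\nabla h_{B_s}(w_i)|^2\to0$.

By (C.3), $w_i-I_{z_s}u_i\to0$ in block mean. By (A.4), the $u_i$ are asymptotically uniform on $Q$. The maps $\nabla h_{B_s}$ are bounded and are uniformly Lipschitz away from $0$. Part (a) follows.

**Step 5: the tie is broken by $\Lambda$.** Now assume $b\gg\sqrt{r_n}$, so that $r_n/b=o(b)$. For $B\in\mathcal B$ containing $0$, let $\varphi=o_B\circ I_n$. Uniformly in $B$, we have $|\nabla\varphi|\le C$ and $|\nabla^2\varphi(u)|\le C/|u|$. By (C.3),
$$o_B(w_i)=\varphi(u_i)+\ell\langle\nabla\varphi(u_i),Y(u_i)\rangle+O\big(\ell\min(1,\ell/|u_i|)+|\varepsilon_i|\big).$$
The last term has block mean $o(b)$. The middle term has block mean $\frac\ell4\int_Q\langle\nabla\varphi,Y\rangle+o(b)$.

For the first term we use the Koksma–Hlawka argument. In grid coordinates $u=(t_1,t_2)\in Q$,
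$$\varphi(t_1,t_2)=\varphi(t_1,-1)+\varphi(-1,t_2)-\varphi(-1,-1)+\int_{-1}^{t_1}\!\int_{-1}^{t_2}\partial_1\partial_2\varphi .$$
Since $1/|u|$ is integrable, $\varphi$ is a signed mixture of indicators of rectangles, with bounded total weight. So (A.4) and the oddness of $\varphi$ give
$$\frac1m\sum_{i\in s}\varphi(u_i)=\frac\ell4\int_Q\varphi(u)\langle\gamma_z,u\rangle\,du+o(b).$$
Altogether, uniformly in $B$,
$$\Psi(B)=\frac1{2m}\sum_{i\in s}|w_i|+\ell\,\Lambda_{z_s,e}(B)+o(b).$$

The left side of (C.2) is at most $\Psi(B_s)$, and $1/(nb^2)=o(b)$. Hence $B_s$ maximizes $\Lambda_{z_s,e}$ up to $o(1)$. The functional is jointly continuous in $(z,e,B)$, and $\mathcal B$ is compact modulo translations. By Proposition 3.1, $B_s$ and $B^*(z_s,e)$ converge, modulo translations, to the same polygon. The bound on $\nabla^2h_B$ shows that the gradients of their support functions converge too. We may therefore replace $B_s$ in (4.2) by a translate of $B^*(z_s,e)$.

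For all but finitely many directions $w$, exactly one of $w,-w$ is a corner normal of the limiting polygon. The limiting law of $I_zu_i$ is symmetric and has a density. So the fraction of the block sent to corners tends to $\frac12$. ∎

### C.3. Proof of Corollary 4.5

Along a subsequence of regular blocks, the empirical law of $(x_i,u_i)$ tends to that of $(\nabla h_B(I_zu),u)$, where $B\in\mathcal B$ and $u$ is uniform on $Q$. For any orthogonal $O$ and vector $t$, let $\Delta(u)=\nabla h_B(I_zu)+t-Ou/6$. Constant width gives
$$|\Delta(u)|+|\Delta(-u)|\ge1-|u|/3.$$
Also $\mathbb E|u|/6\le\sqrt{2/3}/6<0.137$. Thus $\mathbb E|\Delta(u)|>0.363$. The convergence of the block means is uniform in $O$ and $t$, because the integrands are uniformly Lipschitz in $(x,u)$. Summing over regular blocks, with $\delta$ small, gives both inequalities. ∎

## Appendix D. Proof of Proposition 4.3

Rescale so that $\sigma=1$. The functions $T_k(z)$ and $\langle\Gamma_z(e),e^\perp\rangle$ are real analytic on all of $\mathbb R^2$. It suffices to show that each is nonzero somewhere, possibly outside $\Omega$.

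**Condition (N2).** Take $z=(r,0)$ and $x=(r+t/r,0)$, and let $r\to\infty$. Uniformly over $z'\in\Omega$ and complex $|t|\le1$,
$$p(x,z')-\beta_0=(p(z,z')-\beta_0)(e^{-t}+o(1)).$$
Expanding the Bernoulli divergence near $\beta_0$ gives
$$\frac{2\beta_0(1-\beta_0)\,[H(z,z)-H(x,z)]}{\int(p(z,z')-\beta_0)^2\,\pi_\Omega(dz')}\longrightarrow(e^{-t}-1)^2$$
uniformly in $t$. The $k$th derivative of the limit at $0$ is $(-1)^k(2^k-2)$, which is nonzero for $k\ge2$. By Cauchy's formula, $T_k(z)\ne0$ for large $r$.

**Condition (N1).** Choose coordinates with $e=(0,1)$. Write $d=z'-z$, and let
$$m_z(dz')=\frac{\beta_1^2e^{-|d|^2}}{p(1-p)}\,\pi_\Omega(dz').$$
Then $I_z=\int dd^\top\,m_z(dz')$ and $I_z\Gamma_z(e)=\int d\,(d_2^2-1)\,m_z(dz')$, where $d_1,d_2$ now denote the coordinates of $d$.

Take the first coordinate of $z$ very negative. Then, whatever the second coordinate, $d_1>0$ on $\Omega$ and $d_1/(p(1-p))$ varies over $\Omega$ by a factor of at most $3/2$. By the intermediate value theorem, choose the second coordinate so that $\int d_1d_2\,m_z(dz')=0$. Now $I_z$ is diagonal, and $d_2$ has mean zero under the probability measure $\tilde m\propto d_1m_z$. The first coordinate of $\Gamma_z(e)$ is therefore a positive multiple of $\operatorname{Var}_{\tilde m}(d_2)-1$.

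By the Brascamp–Lieb inequality [BL76], each coordinate has variance at most $1/2$ under the probability density proportional to $e^{-|d|^2}\pi_\Omega(z')$, since $\pi_\Omega$ is log-concave. The density of $\tilde m$ is at most $3/2$ times that density. So $\operatorname{Var}_{\tilde m}(d_2)\le3/4$, and $\langle\Gamma_z(e),e^\perp\rangle\ne0$. Applying this to both $e$ and $e^\perp$ proves (N1). ∎
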